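# Records Characterize Online Learning in Changing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** How hard is it to learn a VC class online when the labels are adversarial and the features come from an arbitrary, unknown sequence of distributions $\nu_1,\dots,\nu_T$? We answer this for every such sequence, up to polylogarithmic factors. Under logarithmic loss, the worst case regret over classes of VC-dimension $d$ is the largest expected number of *records* obtained by splitting the stream into $d$ lanes and scoring its points by a time-invariant rule. Under absolute loss, each record is weighted by the square root of its multiplicity. For each loss, one predictor attains the bound for all sequences simultaneously, and products of thresholds are always a hardest class. The upper bound holds along the sample path of any $\sigma$-smooth dependent process with unknown reference measure, at the price of a factor $\log(1/\sigma)$, which is necessary under logarithmic loss. As applications we obtain tight rates for Hellinger drift, low rank environments and periodic environments.

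## 1 Introduction

This paper concerns online prediction with random features whose law is unknown and changes over time. A sequence $X^T=(X_1,\dots,X_T)$ is drawn from a process in a class $\mathsf P$. In round $t$ the predictor sees $X_t$, outputs $\hat y_t=\phi_t(X^t,y^{t-1})\in[0,1]$, and then receives a label $y_t\in\{0,1\}$. For a class $\mathcal H\subset\{0,1\}^{\mathcal X}$ and a loss $\ell$, the *expected worst case regret* of Wu et al. (2023b) is

$$
\tilde r_T(\mathcal H,\mathsf P)=\inf_{\phi^T}\sup_{\mathsf P}\mathbb E\,R_T(X^T),\qquad
R_T(x^T)=\sup_{y^T,\,h\in\mathcal H}\sum_{t=1}^T\big[\ell(\hat y_t,y_t)-\ell(h(x_t),y_t)\big].
$$

Finite VC-dimension gives small regret for i.i.d. features, while even thresholds are unlearnable for adversarial ones. Wu, Grama and Szpankowski (2023a) proposed to study the range in between through the *complexity of the process*. They bounded the regret by the number $K$ of distinct conditional marginals, and Blanchard (2025) bounded it by the smoothness of these marginals relative to an unknown measure. Both parameters are tight in the worst case. Both ignore the order of the marginals, however, and both can give linear bounds for a process whose regret is polylogarithmic (Example 2). We look for a quantity that is correct for each sequence of marginals.

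**Record numbers:** An *environment* is a sequence $\nu=(\nu_1,\dots,\nu_T)$ of distributions over $\mathcal X$. A *scoring* is a channel (Markov kernel) $Q$ from $\mathcal X$ to $[d]\times\{0,\dots,T\}$. Draw $X_t\sim\nu_t$ and $Z_t\sim Q(\cdot\mid X_t)$, independently over $t$. If $Z_t=(a,j)$, round $t$ has *lane* $a$ and *score* $j$. It is a *record* if no earlier round in its lane has a strictly larger score. Let $N_{a,j}$ count the records with value $(a,j)$, and call the first of them *strict*. With the convention $0^0=0$, define

$$
\mathsf{Rec}_d^\alpha(\nu)=\sup_Q\ \mathbb E\sum_{a,j}N_{a,j}^{\alpha},\qquad \alpha\in\{0,\tfrac12\}.
$$

Thus $\mathsf{Rec}^0_d$ is the largest expected number of strict records. The definition involves no hypothesis class, labels or predictor.

### 1.1 Results and Techniques

**Independent features:** An *extension* of $\nu$ appends to $X_t\sim\nu_t$ an attribute in $[d]\times[0,1]$, drawn from $X_t$ through a channel that does not depend on $t$. An extension has the same likelihood ratios between rounds as $\nu$, so it changes over time in exactly the same way. Let $\mathsf P_\nu$ be the class of product processes whose marginals form an extension of $\nu$.

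**Theorem 1 (Theorems 7 and 8).** *Take $\alpha=0$ for logarithmic loss and $\alpha=\frac12$ for absolute loss. For every environment $\nu$ and every $d\le T$,*

$$
\tfrac13\,\mathsf{Rec}_d^\alpha(\nu)\ \le \sup_{\mathsf{VC}(\mathcal H)\le d}\tilde r_T(\mathcal H,\mathsf P_\nu)\ \le\ O\big(\log^3(ed)\log^4T\big)\cdot\mathsf{Rec}_d^\alpha(\nu).
$$

*The upper bound is attained without any knowledge of $\nu$. The lower bound holds for a product of $d$ thresholds, even if $\nu$ is known.*

The number $\mathsf{Rec}^0_d$ characterizes the optimal number of mistakes on realizable data in the same sense.

**Dependent features:** A general process has a random environment $\nu[X^T]$, whose $t$-th entry is the conditional law of $X_t$ given $X^{t-1}$. As in Wu et al. (2023a), $\tilde{\mathsf U}_1^\sigma$ is the class of processes for which some fixed, unknown distribution $\mu$ satisfies $\nu_t\le\mu/\sigma$ for all $t$ almost surely.

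**Theorem 2 (Theorems 7 and 9).** *For every $\sigma$ and every process in $\tilde{\mathsf U}_1^\sigma$, the same predictor satisfies, with probability at least $1-3/T$,*

$$
R_T(X^T)\le O\big(\log^3(ed)\log^3T\log(T/\sigma)\big)\cdot\mathsf{Rec}_d^\alpha(\nu[X^T]).
$$

*Under logarithmic loss, a factor of order $\log(1/\sigma)$ is necessary, already for $d=2$.*

The dependence on $\sigma$ is logarithmic, so $1/\sigma$ may be any polynomial in $T$. Bounds based on smoothness alone become trivial at $1/\sigma=T$.

The main tool is a compression theorem for *sequential brackets* (Theorem 6). Given any sequence and any starting time, $\tilde O(d)$ of its points describe a rule that from then on either abstains or outputs the value of a given $h\in\mathcal H$. Moreover, the union of *all* its abstention regions misses every point before the starting time. We prove this with a strongly concave potential on Littlestone trees. Our predictor stacks such rules along a dyadic tree. Its regret can be large only if the abstention regions form a long nested chain of sets, and such a chain defines a scoring with many records.

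**Summary of main contributions.** We give a complexity measure that is tight for each environment, and a predictor that adapts to it. Finding the minimax regret of a model of non-stationarity thereby reduces to a calculation about records. Table 1 lists four such calculations. The second row gives new exponents. The third extends the rates for $K$ sources to arbitrary time-varying mixtures of them. The fourth shows that the order of the marginals matters.

**Table 1: Minimax regret, up to polylogarithmic factors (Corollary 10)**

| Constraint on the environment | Range | Logarithmic loss | Absolute loss |
|---|---|---|---|
| $\sum_t\mathrm{TV}(\nu_t,\nu_{t+1})\le V$ | $1\le V\le c_0T/d$ | $\sqrt{dVT}$ | $\sqrt{dVT}$ |
| $\sum_tH^2(\nu_t,\nu_{t+1})\le V$ | $1\le V\le c_0T/d^2$ | $(d^2VT^2)^{1/3}$ | $(d^2VT^3)^{1/4}$ |
| $\dim\mathrm{span}\{\nu_t\}\le K$ | $K\le c_0T/d$ | $dK$ | $\sqrt{dKT}$ |
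| $\nu_{t+K}=\nu_t$ for all $t$ | $K\le T$ | $d+K$ | $\sqrt{dT}+K$ |

Here $H^2(\nu,\nu')=\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2$, and $c_0>0$ is an absolute constant.

### 1.2 Related work

Unknown i.i.d. features were studied by Haussler et al. (1994), Lazaric and Munos (2009), Wu et al. (2023b), and Wu and Szpankowski (2026). Smooth processes with a known reference measure were treated by Haghtalab et al. (2021) and Block et al. (2022). For an unknown reference measure, Block et al. (2024) handled well-specified labels, Blanchard (2025) obtained the agnostic rate $\tilde\Theta(\sqrt{dT/\sigma})$, and Voitovych et al. (2026) gave an oracle-efficient algorithm. The first row of Table 1 is essentially Blanchard's rate, and our dyadic recursion follows his R-Cover algorithm.

The closest characterizations are those of Blanchard and Kpotufe (2025) and Blanchard et al. (2026a). They fix a *set* of distributions, which the adversary may use in any order, and ask when sublinear regret is possible. The latter paper shows that all VC classes are learnable exactly when the set is generalized smooth, and that generalized thresholds suffice as test classes. Theorem 1 instead determines the finite-horizon rate for each *sequence*. Classical work on drift, such as Bartlett (1992), bounds the distance between consecutive distributions.

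The idea of abstaining when both labels preserve a potential comes from prediction with adversarial injections (Goel et al., 2023; Yu and Blanchard, 2026; Blanchard et al., 2026b). Those papers count abstentions on i.i.d. rounds. In our problem an old region can return at the worst possible time, so we must control the union of the abstention regions. Our potential is a concave variant of the randomized Littlestone dimension of Filmus et al. (2023). We also use the minimax approach to compression (Freund, 1995; Moran and Yehudayoff, 2016), and experts indexed by their correction times (Ben-David et al., 2009). Theorem 8 adapts the Littlestone forests of Wu et al. (2023a).

## 2 Preliminaries

Throughout, $T\ge2$ and $1\le d\le T$. Instance spaces are standard Borel. We assume that for each label vector, the set of tuples on which $\mathcal H$ realizes it is measurable. The supremum defining $R_T$ is restricted to pairs $(y^T,h)$ for which $h$ has finite loss.

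A nonnegative loss has *type* $\alpha$ if $\ell(\frac12,y)\le1$ and, for every $N$, some deterministic rule for aggregating $N$ experts has regret at most

$$
c_\ell\, n^\alpha(\log N)^{1-\alpha}\tag{1}
$$

after $n$ rounds, simultaneously for all $n$. Convex $[0,1]$-valued losses have type $\frac12$. Logarithmic loss and mixable $[0,1]$-valued losses have type $0$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3 and Proposition 3.2).

Every product process lies in $\tilde{\mathsf U}_1^{1/T}$, with the average of its marginals as reference measure.

**Example 1.** If the $\nu_t$ are distinct point masses, then $\mathsf{Rec}^\alpha_d=T$. If they are all equal, the $i$-th visit to a lane is a strict record with probability at most $1/i$, so $\mathsf{Rec}^0_d\le d(1+\log T)$. In general $\mathsf{Rec}_d^{1/2}\le(T\cdot\mathsf{Rec}_d^0)^{1/2}$ by Cauchy–Schwarz.

**Proposition 3.** *(i) An environment and its extensions have the same record numbers. (ii) If $\sum_{t>s}\nu_t\le\gamma\sum_{t\le s}\nu_t$, then every scoring has at most $d\gamma$ strict records after time $s$ in expectation.*

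*Proof.* An environment and its extension are images of each other under channels, and a channel followed by a scoring is a scoring. This gives (i).

For (ii), fix a lane. Let $G_j$ be the expected number of rounds after $s$ in this lane with score at least $j$. The probability that no such round occurs by time $s$ is at most $e^{-G_j/\gamma}$. By independence, the expected number of later strict records in the lane is at most

$$
\sum_j(G_j-G_{j+1})e^{-G_j/\gamma}\le\int_0^\infty e^{-g/\gamma}\,\mathrm dg=\gamma.\qquad\blacksquare
$$

**Example 2 (Failure of ERM).** Let $T=2n$. Let $\nu_t$ be uniform on $[n]$ for $t\le n$, and let $\nu_{n+i}=\delta_i$. There are $n+1$ distinct marginals, and the best smoothness parameter is $1/n$. Yet $\mathsf{Rec}^0_1\le2+\log n$ by Example 1 and Proposition 3.

Now let $\mathcal H$ consist of the singletons and the zero function, and let all labels be zero. The ERM rule that selects the least unseen point errs on every point missed in the first half. It therefore makes $\Omega(T)$ mistakes in expectation.

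**Remark on notations:** We write $\nu_I=\sum_{t\in I}\nu_t$, $\nu_{<s}=\sum_{t<s}\nu_t$ and $L=\lceil\log_2T\rceil$. Other logarithms are natural unless marked. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$. Implicit constants in regret bounds may depend on $c_\ell$.

## 3 Main results

Section 3.1 relates records to nested sets, and Section 3.2 constructs sequential brackets. Section 3.3 combines the two into a predictor. Section 3.4 gives the lower bounds, and Section 3.5 the applications.

### 3.1 Ladders

**Definition 4.** A *$D$-ladder* for $\nu$ consists of disjoint time intervals $I_1<\dots<I_m$ and measurable sets $C_1\supset\dots\supset C_m$ such that, for every $j$,

$$
\nu_{<\min I_j}(C_j)\le D\qquad\text{and}\qquad n_j:=\nu_{I_j}(C_j)\ge2D .
$$

Let $\mathsf{Lad}_D^\alpha(\nu)$ be the supremum of $\sum_j(n_j/D)^\alpha$ over all $D$-ladders, including the empty one.

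Put $C_{m+1}=\emptyset$. Since $\nu_{I_j}(C_{j+1})\le D$, we have

$$
\nu_{I_j}(C_j\setminus C_{j+1})\ge n_j/2.\tag{2}
$$

**Lemma 5.** *For every environment $\nu$ and every $D\ge d$,*

$$
d\cdot\max\{(T/d)^\alpha,\ \mathsf{Lad}^\alpha_D(\nu)\}\le68\,\mathsf{Rec}^\alpha_d(\nu).
$$

The proof, in Appendix C, scores a point by the last $C_j$ that contains it, after random thinning.

### 3.2 Sequential brackets

A *sequential bracket* $\pi$ with start $s$ is a sequence of measurable maps $\pi_t:\mathcal X^{t-1}\times\mathcal X\to\{0,1,\bot\}$ for $s\le t\le T$, where $\bot$ denotes abstention. On a sequence $x^T$, its abstention regions and their union are

$$
A^\pi_t=\{x:\pi_t(x^{t-1},x)=\bot\},\qquad B^\pi=\bigcup_{t\ge s}A_t^\pi .
$$

The bracket has *size* $k$ if $B^\pi$ depends on $x^T$ only through a fixed set of at most $k$ coordinates.

**Theorem 6.** *Let $\mathsf{VC}(\mathcal H)\le d$. There are an integer $k$ with $d\le k=O(d\log^3(ed)\log T)$ and a set $\Pi$ of at most $T^k$ sequential brackets of size $k$ with the following property. For every $x^T$, $h\in\mathcal H$ and $s\in[T]$, some $\pi\in\Pi$ with start $s$ satisfies*

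- *(a) $\pi_t(x^{t-1},x_t)\in\{h(x_t),\bot\}$ for all $t\ge s$;*
- *(b) $x_u\notin B^\pi$ for all $u<s$.*

*Sketch of Proof.* Describe a Littlestone tree on a small pool of past points by the probabilities with which a random path visits each point. Project the all-ones vector onto the convex hull of these descriptions. The predictor abstains on $x$ when adding $x$ to the pool raises the associated potential substantially, which forces $x$ to receive large weight. On any other point, a wrong prediction lowers the potential.

As the version space shrinks, the projections obey a Pythagorean inequality. Hence only $\tilde O(d)$ pool points ever receive large weight. This gives (a) and (b) for most rounds, and a minimax argument extends them to all rounds. Appendix A has the full proof. $\blacksquare$

### 3.3 The bracket-tree algorithm

For $0\le l\le L$, the *nodes* of level $l$ are the nonempty intervals $((i-1)2^{L-l},i2^{L-l}]\cap[T]$. They form a tree with root $[T]$ and singleton leaves. The predictor is the procedure $\mathsf{Pred}$ below, run at the root on all rounds.

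> **Algorithm 1: $\mathsf{Pred}(I)$**
>
> A copy of this procedure sees all past features. It predicts and updates only on the rounds of $I$ that are passed to it. On those rounds it applies rule (1) to the following experts.
>
> 1. The constant $\frac12$.
> 2. If $I$ is not a leaf, one expert for each $\pi\in\Pi$ with start $\min I$. This expert owns a private copy of $\mathsf{Pred}(I')$ for each child $I'$ of $I$. In round $t$ it predicts $\pi_t(x^{t-1},x_t)$ unless that value is $\bot$. In that case it passes the round to its copy for the child containing $t$, and repeats that copy's prediction.

**Theorem 7.** *Let $\ell$ have type $\alpha$ and let $\mathsf{VC}(\mathcal H)\le d$. For each $\sigma\in(0,1]$ there is a number $D$ with $d\le D=O(d\log^3(ed)\log^2T\log(T/\sigma))$ such that the following holds. For every process in $\tilde{\mathsf U}_1^\sigma$, with probability at least $1-3/T$, Algorithm 1 satisfies*

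$$
R_T(X^T)\le O(D)\Big(1+(T/D)^\alpha+L\cdot\mathsf{Lad}_D^\alpha(\nu)\Big)\le O(DL/d)\cdot\mathsf{Rec}_d^\alpha(\nu),\tag{3}
$$

*where $\nu=\nu[X^T]$. The inequalities also hold with each term replaced by its expectation. The algorithm uses neither $\sigma$ nor $D$.*

*Sketch of Proof.* Choose a bracket for the comparator at every node. Regret accumulates only at nodes where the brackets of all ancestors often abstain together. By compression, each $B^\pi$ has small mass before its start. At any level and time, the joint abstention regions of all later nodes are covered by $L+1$ sets $B^\pi$ that have not yet started. Their unions therefore form a ladder. Appendix B has the full proof. $\blacksquare$

### 3.4 Lower bounds

Let $\mathcal H_d=\{(x,a,u)\mapsto1\{u\le\theta_a\}:\theta\in[0,1]^d\}$. This class on $\mathcal X\times[d]\times[0,1]$ has VC-dimension $d$.

**Theorem 8.** *For every environment $\nu$, we have $\tilde r_T(\mathcal H_d,\mathsf P_\nu)\ge\frac13\mathsf{Rec}^\alpha_d(\nu)$, with $\alpha=0$ for logarithmic loss and $\alpha=\frac12$ for absolute loss. On realizable data, the minimax expected number of mistakes is at least $\frac12\mathsf{Rec}_d^0(\nu)$.*

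Theorem 1 follows from Theorem 8, Proposition 3(i), and Theorem 7 with $\sigma=1/T$. Rounding the predictor for logarithmic loss gives the matching mistake bound, since each mistake costs at least $\log2$.

An adaptive adversary can steer toward regions that the sample happened to miss. The next theorem shows that this accounts for the factor $\log(1/\sigma)$.

**Theorem 9.** *Let $n\ge2$ and $\log_2n\le M\le n$ be integers. Put $T=M(n+1)$ and $\sigma=2^{-M-1}/n$. There are a class $\mathcal H$ with $\mathsf{VC}(\mathcal H)\le2$ and a family $\mathsf P\subset\tilde{\mathsf U}_1^\sigma$ such that $\mathsf{Rec}_2^0(\nu[X^T])\le5n$ on every sample path, while under logarithmic loss*

$$
\tilde r_T(\mathcal H,\mathsf P)\ge nM\log2=\Omega(n\log(1/\sigma)).
$$

Both theorems are proved in Appendix C.

### 3.5 Classes defined by constraints on the environment

Let $\mathcal E$ be a property of environments that is preserved by extensions, and fix a constant $c\ge1$. Let $\mathsf P(\mathcal E)$ consist of the processes in $\tilde{\mathsf U}_1^{\sigma}$, with $\sigma=T^{-c}$, whose environment satisfies $\mathcal E$ almost surely.

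**Corollary 10.** *Under logarithmic loss ($\alpha=0$) and absolute loss ($\alpha=\frac12$),*

$$
\sup_{\mathcal X,\ \mathsf{VC}(\mathcal H)\le d}\tilde r_T(\mathcal H,\mathsf P(\mathcal E))=\tilde\Theta\Big(\sup_{\nu\in\mathcal E}\mathsf{Rec}_d^\alpha(\nu)\Big).
$$

*Product processes already attain this rate. In particular, the rates in Table 1 hold.*

*Proof.* Apply Theorem 7 for the upper bound and Theorem 8 for the lower bound. The entries of the table are computed in Appendix D. $\blacksquare$

**Remark 11.** Our characterization concerns the hardest class of a given VC-dimension, and a particular class may be easier. Algorithm 1 is not computationally efficient, and we have not optimized the logarithms. Processes with no fixed reference measure are not covered. These include some of the processes with $K$ path-dependent marginals in Wu et al. (2023a). Theorem 9 with $M=n$ shows that some restriction is needed: the regret can be $\Omega(T)$ while $\mathsf{Rec}_2^0=O(\sqrt T)$.

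## References

- P. Bartlett (1992). Learning with a slowly changing distribution. *COLT*.
- S. Ben-David, D. Pál, S. Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- M. Blanchard (2025). Agnostic smoothed online learning. *STOC*; arXiv:2410.05124.
- M. Blanchard, S. Kpotufe (2025). Distributionally-constrained adversaries in online learning. arXiv:2506.10293.
- M. Blanchard, A. Shetty, A. Rakhlin (2026a). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.
- M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu (2026b). Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579.
- A. Block, Y. Dagan, N. Golowich, A. Rakhlin (2022). Smoothed online learning is as easy as statistical learning. *COLT*.
- A. Block, A. Rakhlin, A. Shetty (2024). On the performance of empirical risk minimization with smoothed data. *COLT*.
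- N. Cesa-Bianchi, G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Y. Filmus, S. Hanneke, I. Mehalel, S. Moran (2023). Optimal prediction using expert advice and randomized Littlestone dimension. *COLT*.
- Y. Freund (1995). Boosting a weak learning algorithm by majority. *Information and Computation*.
- S. Goel, S. Hanneke, S. Moran, A. Shetty (2023). Adversarial resilience in sequential prediction via abstention. *NeurIPS*.
- N. Haghtalab, T. Roughgarden, A. Shetty (2021). Smoothed analysis with adaptive adversaries. *FOCS*.
- D. Haussler, N. Littlestone, M. Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*.
- A. Lazaric, R. Munos (2009). Hybrid stochastic-adversarial on-line learning. *COLT*.
- S. Moran, A. Yehudayoff (2016). Sample compression schemes for VC classes. *Journal of the ACM*.
- S. Voitovych, A. Block, A. Rakhlin, A. Shetty (2026). Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499.
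- C. Wu, A. Grama, W. Szpankowski (2023a). Online learning in dynamically changing environments. *COLT*; arXiv:2302.00103.
- C. Wu, M. Heidari, A. Grama, W. Szpankowski (2023b). Expected worst case regret via stochastic sequential covering. *TMLR*; arXiv:2209.04417.
- C. Wu, W. Szpankowski (2026). Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788.
- J. Yu, M. Blanchard (2026). Distribution-free sequential prediction with abstentions. arXiv:2602.17918.

## Appendix A. Proof of Theorem 6

A *pool* is a finite list $P=(z_1,\dots,z_n)$ of points. It may be empty or contain repetitions. We write $P+x$ for the pool with $x$ appended, and $P_{-i}$ for the pool with entry $i$ deleted. For $\mathcal V\subset\mathcal H$, let $\mathcal V^{x\to b}=\{h\in\mathcal V:h(x)=b\}$.

A *tree* for $(\mathcal V,P)$ is a finite binary tree in which each internal node carries an index $i\in[n]$ and has two outgoing edges, marked $0$ and $1$. Following the edge $b$ imposes the constraint $h(z_i)=b$. We require that the constraints on each root-to-leaf path be satisfied by some $h\in\mathcal V$. A single leaf is allowed. No index can repeat on a path, so there are finitely many trees.

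The *profile* of a tree is the vector $w\in[0,1]^n$ in which $w_i$ is the probability that a fair random walk from the root meets the index $i$. For $\mathcal V\ne\emptyset$, let $\mathcal K(\mathcal V,P)$ be the convex hull of all profiles, and define

$$
\Psi(\mathcal V,P)=\max_{w\in\mathcal K(\mathcal V,P)}\sum_i(2w_i-w_i^2)=n-\min_{w\in\mathcal K(\mathcal V,P)}\|\mathbf 1-w\|_2^2 .
$$

Let $w(\mathcal V,P)$ be the unique maximizer, and set $\Psi(\emptyset,P)=-\infty$. The value of $\Psi$ does not depend on the order of the pool.

**Lemma 12.** *Let $\emptyset\ne\mathcal V'\subset\mathcal V\subset\mathcal H$, and suppose that $\mathcal H$ has at most $2^r$ patterns on $P$. Then:*

- *(i) $\|w(\mathcal V,P)\|_2^2\le\Psi(\mathcal V,P)\le2r$;*
- *(ii) $\|w(\mathcal V,P)-w(\mathcal V',P)\|_2^2\le\Psi(\mathcal V,P)-\Psi(\mathcal V',P)$;*
- *(iii) $\Psi(\mathcal V,P+x)\ge1+\frac12\Psi(\mathcal V^{x\to0},P)+\frac12\Psi(\mathcal V^{x\to1},P)$ for every $x$;*
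- *(iv) $\Psi(\mathcal V,P)-\Psi(\mathcal V,P_{-i})\le2w_i(\mathcal V,P)$ for every $i$.*

*Proof.* (i) The coordinates of a profile sum to the expected depth of the walk. This equals the entropy, in bits, of the leaf it reaches. Distinct leaves require distinct patterns on $P$, so the sum is at most $r$. Now use $w_i^2\le2w_i-w_i^2\le2w_i$.

(ii) The vector $w=w(\mathcal V,P)$ is the projection of $\mathbf 1$ onto a convex set containing $w'=w(\mathcal V',P)$. Hence $\|\mathbf 1-w'\|_2^2\ge\|\mathbf 1-w\|_2^2+\|w-w'\|_2^2$.

(iii) We may assume that both restrictions are nonempty. Join a tree for each of them under a root that carries the new index. This shows that $((w^0+w^1)/2,\,1)\in\mathcal K(\mathcal V,P+x)$ whenever $w^b\in\mathcal K(\mathcal V^{x\to b},P)$ for $b=0,1$. The claim follows by concavity.

(iv) In a tree for $(\mathcal V,P)$, replace each node carrying $i$ by one of its two subtrees, chosen independently and uniformly. The result is a random tree for $(\mathcal V,P_{-i})$. Its expected profile is the original profile with coordinate $i$ deleted. Thus deletion of coordinate $i$ maps $\mathcal K(\mathcal V,P)$ into $\mathcal K(\mathcal V,P_{-i})$, and it lowers the objective by at most $2w_i$. $\blacksquare$

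Call $x$ *novel* for $(\mathcal V,P)$ if $\mathcal V\ne\emptyset$ and $\Psi(\mathcal V,P+x)-\Psi(\mathcal V,P)\ge\frac12$. The next lemma counts the points that are novel anywhere along a chain of version spaces. Its logarithmic dependence on the length of the chain is what keeps our bounds nearly linear in $d$.

**Lemma 13.** *Let $\mathcal H\supset\mathcal V_0\supset\dots\supset\mathcal V_m\ne\emptyset$ and $G=\lceil\log_2(m+1)\rceil$. Suppose that $\mathcal H$ has at most $2^r$ patterns on $P$. Then there are at most $32r(G+1)^2$ indices $i$ such that $z_i$ is novel for $(\mathcal V_j,P_{-i})$ for some $j$.*

*Proof.* We use the dyadic argument of the Rademacher–Menshov inequality. Write $w^j=w(\mathcal V_j,P)$. For $0\le g<G$ and integers $a\ge0$ with $(a+1)2^g\le m$, put $\Delta^{g,a}=w^{(a+1)2^g}-w^{a2^g}$.

By the binary expansion of $j$, each $w^j$ is the sum of $w^0$ and at most $G$ distinct increments of this form. Cauchy–Schwarz gives

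$$
\sum_i\max_j(w_i^j)^2\le(G+1)\Big(\|w^0\|_2^2+\sum_{g<G}\sum_a\|\Delta^{g,a}\|_2^2\Big)\le2r(G+1)^2 .
$$

In the last step, Lemma 12(ii) makes the sum over $a$ telescope, and Lemma 12(i) bounds the result by $2r$. By Lemma 12(iv), each index being counted has $\max_jw_i^j\ge\frac14$. $\blacksquare$

**Proof of Theorem 6.** For a large absolute constant $C$, put

$$
n+1=\lceil Cd\log^3(ed)\rceil,\qquad r=d\log_2\frac{e(n+1)}d,\qquad m=\lfloor40r\rfloor,\qquad G=\lceil\log_2(m+1)\rceil .
$$

By Sauer's lemma, $\mathcal H$ has at most $2^r$ patterns on every pool of length at most $n+1$. Both $r/d$ and $G+1$ are $O(\log C\cdot\log(ed))$. We can therefore fix $C$ so that

$$
32r(G+1)^2\le(n+1)/10.\tag{4}
$$

In particular, $m\le n$.

*Step 1: voters.* A *voter* with start $s$ consists of two lists. The first contains either $0$ or $n$ times from $[s-1]$. The second contains at most $m$ *corrections* $(t,b)\in\{s,\dots,T\}\times\{0,1\}$, with strictly increasing times.

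On a sequence $x^T$, the first list defines a pool $P$. Let $\mathcal V_j$ be the set of hypotheses that take the value $b$ at $x_t$ for each of the first $j$ corrections $(t,b)$. At time $t\ge s$, let $j$ be the number of corrections with time less than $t$. On a query $x$, the voter acts as follows:

1. If $x$ is novel for $(\mathcal V_j,P)$, it abstains.
2. Otherwise, if $(t,b)$ is a correction, it votes $b$.
3. Otherwise it votes for the $b$ that maximizes $\Psi(\mathcal V_j^{x\to b},P)$, with ties going to $0$.

Fix $x^T$, $h$ and $s$. A voter *fails at* $u<s$ if $x_u$ is novel for $(\mathcal V_j,P)$ for some $j$. It *fails at* $t\ge s$ if it votes $1-h(x_t)$ on $x_t$ at time $t$.

*Step 2: for every distribution $\lambda$ on $[T]$, some voter fails with $\lambda$-probability at most $1/10$.* If $\lambda([s-1])>0$, draw the $n$ pool times independently from $\lambda$ conditioned on $[s-1]$. Otherwise use the empty pool. Let $\bar\Psi(\mathcal V)=\mathbb E_P\Psi(\mathcal V,P)$.

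Start from $\mathcal V=\mathcal H$ and scan $t=s,\dots,T$. Whenever

$$
\bar\Psi(\mathcal V)-\bar\Psi(\mathcal V^{x_t\to h(x_t)})\ge1/20,
$$

add the correction $(t,h(x_t))$ and replace $\mathcal V$ by $\mathcal V^{x_t\to h(x_t)}$. The set $\mathcal V$ always contains $h$, so $0\le\bar\Psi\le2r$ and there are at most $m$ corrections. The corrections do not depend on the realized pool.

Consider a time $t\ge s$, and let $\mathcal V$ be the version space in force. The voter cannot fail at a correction time. At any other time, a failure means that $x_t$ is not novel and that the true label has the smaller or equal potential. Lemma 12(iii) then gives

$$
\Psi(\mathcal V^{x_t\to h(x_t)},P)\le\Psi(\mathcal V,P+x_t)-1<\Psi(\mathcal V,P)-\tfrac12 .
$$

The drop $\Psi(\mathcal V,P)-\Psi(\mathcal V^{x_t\to h(x_t)},P)$ is nonnegative for every pool, and its mean is below $1/20$. By Markov's inequality, the voter fails at $t$ with probability at most $1/10$.

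Next draw $u$ from $\lambda$ conditioned on $[s-1]$. Together with the pool times, it forms $n+1$ i.i.d. draws, while the chain $(\mathcal V_j)$ is fixed. By exchangeability, Lemma 13 and (4), the voter fails at $u$ with probability at most $1/10$. Averaging over $\lambda$ and fixing a good pool proves the claim.

*Step 3: majority.* There are finitely many voters. By the minimax theorem, some distribution over voters fails at each fixed time with probability at most $1/10$. Draw $q=\lceil10\log T\rceil$ voters from it. By Hoeffding's inequality, at least $q/3$ of them fail at a given time with probability at most $e^{-2q(7/30)^2}<1/T$. Hence there are $q$ voters of which fewer than $q/3$ fail at each time.

Any $q$ voters with a common start define a sequential bracket. It outputs $\bot$ if at least $q/3$ voters abstain, and otherwise takes the majority of the votes cast, with ties going to $0$. Let $\Pi$ be the set of all these brackets. This set does not depend on $x^T$ or $h$.

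Consider the voters just found. If their bracket does not abstain on $x_t$, then more than $2q/3$ votes are cast and fewer than $q/3$ are wrong. This proves (a). For $u<s$, fewer than $q/3$ voters ever abstain on $x_u$. This proves (b).

Abstention depends on $x^T$ only through the at most $q(n+m)$ listed times. There are at most $T^n(2T+1)^m\le T^{3(n+m)}$ voters for each start. The theorem therefore holds with $k=1+3q(n+m)$. $\blacksquare$

## Appendix B. Proof of Theorem 7

Put $M=\lceil2\log T/\sigma\rceil$ and $D=3(L+1)k\log(TM)$. This $D$ has the stated order, and $\log(|\Pi|+1)\le D$. We write $J\succeq I$ if the node $J$ is $I$ or an ancestor of $I$.

**Lemma 14.** *With probability at least $1-3/T$, both of the following hold.*

*(i) Every $\pi\in\Pi$ with start $s$ such that $X_1,\dots,X_{s-1}\notin B^\pi$ satisfies $\nu_{<s}(B^\pi)\le D/(L+1)$.*

*(ii) For every node $I$ and every choice of $\pi_J\in\Pi$ with start $\min J$ for $J\succeq I$, the sets $A_t=\bigcap_{J\succeq I}A_t^{\pi_J}$ satisfy*

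$$
\sum_{t\in I}1\{X_t\in A_t\}\le2\sum_{t\in I}\nu_t(A_t)+D .
$$

*Proof.* (i) We generate the process by rejection sampling, as in Haghtalab et al. (2021) and Block et al. (2022). Let $(W_{t,i},U_{t,i})$, for $t\in[T]$ and $i\ge1$, be i.i.d. with law $\mu\times\mathrm{Unif}[0,1]$. Set $X_t=W_{t,\tau_t}$, where $\tau_t$ is the first $i$ with $U_{t,i}\le\sigma\frac{\mathrm d\nu_t}{\mathrm d\mu}(W_{t,i})$. This process has the correct law, and $\Pr[\max_t\tau_t>M]\le Te^{-\sigma M}\le1/T$.

Fix $\pi$ with start $s$, and let $S$ be the set of at most $k$ times that determine $B^\pi$. Fix indices $i_t\in[M]$ for $t\in S$. Let $B$ be the set $B^\pi$ computed from the points $(W_{t,i_t})_{t\in S}$.

For $u\notin S$, condition on the rows of the array with index in $S\cup[u-1]$. This fixes $B$ and $\nu_u$, and $X_u$ still has law $\nu_u$. Since $(1-p)e^p\le1$, successive conditioning gives

$$
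\mathbb E\prod_{u<s,\ u\notin S}1\{X_u\notin B\}\,e^{\nu_u(B)}\le1 .
$$

The times in $S$ contribute at most $k$ to $\nu_{<s}(B)$. Hence the probability that $B$ misses $X_1,\dots,X_{s-1}$ while $\nu_{<s}(B)>k+z$ is at most $e^{-z}$.

Take $z=k\log(TM)+\log T$, so that $k+z\le D/(L+1)$. A union bound over the at most $(TM)^k$ choices of $\pi$ and $(i_t)$ costs $1/T$. When $\max_t\tau_t\le M$, the actual set $B^\pi$ is one of the sets considered. Thus (i) fails with probability at most $2/T$.

(ii) For fixed choices, $A_t$ is determined by $X^{t-1}$, and $\mathbb E[e^{1\{X_t\in A_t\}}\mid X^{t-1}]\le e^{2\nu_t(A_t)}$. The inequality therefore fails with probability at most $e^{-D}$. There are at most $4T\cdot T^{k(L+1)}\le e^D/T$ choices. $\blacksquare$

**Proof of Theorem 7.** Fix a sample path on which Lemma 14 holds. Fix labels $y^T$ and a comparator $h$ with finite loss. For each node $I$, let $\pi_I$ be the bracket that Theorem 6 gives for $X^T$, $h$ and $s=\min I$.

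*Step 1: decomposing the regret.* Starting at the root and following the experts $\pi_I$ selects one copy of $\mathsf{Pred}(I)$ for each node. Let $S_I$ be the set of rounds passed to this copy, and let $R_I$ be its regret against $h$ on $S_I$. Define

$$
n_I=\Big|\Big\{t\in I:X_t\in\bigcap_{J\succeq I}A_t^{\pi_J}\Big\}\Big|,\qquad g(n)=c_\ell D(n/D)^\alpha .
$$

If $I$ is not a leaf, then $n_I=\sum_{I'}|S_{I'}|$, where $I'$ ranges over its children. Comparing with the constant expert in (1) gives

$$
R_I\le g(|S_I|)+|S_I|.\tag{5}
$$

If $I$ is not a leaf, we can also compare with the expert $\pi_I$. By Theorem 6(a), it agrees with $h$ on the rounds that it does not pass on. Hence

$$
R_I\le g(|S_I|)+\sum_{I'}R_{I'}.\tag{6}
$$

Call $I$ *busy* if $n_I\ge5D$. Leaves are never busy. Put $F_I=R_I-g(|S_I|)$.

- If $I$ is a leaf, then $F_I\le1$ by (5).
- If $I$ is neither a leaf nor busy, then (6), followed by (5) for the children, gives $F_I\le2g(5D)+5D=O(D)$.
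- If $I$ is busy, then (6) gives $F_I\le2g(n_I)+\sum_{I'}F_{I'}$.

Unfold the last inequality from the root, stopping at nodes that are not busy. Each stopping node is the root or a child of a busy node, and busy nodes have $(n_I/D)^\alpha\ge1$. Therefore

$$
R_{\mathrm{root}}\le O(D)\Big(1+(T/D)^\alpha+\sum_{I\text{ busy}}(n_I/D)^\alpha\Big).\tag{7}
$$

*Step 2: the busy nodes of one level form a ladder.* Let these nodes be $I_1<\dots<I_m$, and define the nested sets

$$
C_j=\bigcup_{i\ge j}\ \bigcap_{J\succeq I_i}B^{\pi_J}.
$$

Let $\mathcal J_j$ consist of $I_j$ and the right siblings of all nodes $J\succeq I_j$. It has at most $L+1$ members, and none starts before $\min I_j$. Every $I_i$ with $i\ge j$ equals or descends from one of them. Thus $C_j\subset\bigcup_{J\in\mathcal J_j}B^{\pi_J}$. Theorem 6(b) and Lemma 14(i) now give

$$
\nu_{<\min I_j}(C_j)\le\sum_{J\in\mathcal J_j}\nu_{<\min J}(B^{\pi_J})\le D .
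$$

For $t\in I_j$, the set $\bigcap_{J\succeq I_j}A_t^{\pi_J}$ is contained in $C_j$. Lemma 14(ii) therefore gives

$$
\nu_{I_j}(C_j)\ge(n_{I_j}-D)/2\ge\tfrac25n_{I_j}\ge2D .
$$

So $(I_j,C_j)_{j\le m}$ is a $D$-ladder, and this level contributes at most $\frac52\mathsf{Lad}_D^\alpha(\nu)$ to the sum in (7).

*Step 3: conclusion.* Summing over the levels proves the first inequality of (3), since the bound does not depend on $y^T$ or $h$. The second follows from Lemma 5 and $1+(T/D)^\alpha\le2(T/d)^\alpha$. On every sample path, (5) gives $R_T\le g(T)+T=O(D+T)$. The exceptional event thus adds only $O(D)$ to the expectation. $\blacksquare$

## Appendix C. Proofs of Lemma 5 and Theorems 8 and 9

**Proof of Lemma 5.** Let $W$ be a sum of independent Bernoulli variables with mean $w\ge\frac12$. The Paley–Zygmund inequality gives $\Pr[W\ge w/2]\ge\frac{w}{4(w+1)}\ge\frac1{12}$. Hence

$$
\mathbb EW^\alpha\ge w^\alpha/17.\tag{8}
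$$

A uniformly random lane with constant score gives $\mathsf{Rec}^\alpha_d\ge d(T/d)^\alpha/17$.

Now take a $D$-ladder, and give $x$ a uniformly random lane. Independently, with probability $d/(2D)$, give it the score $\max\{j:x\in C_j\}$, read as $0$ if $x\notin C_1$. Otherwise give it the score $0$.

Fix a lane $a$ and $j\in[m]$. Let $E$ be the event that no round up to $\max I_j$ has lane $a$ and score above $j$. The total mass of $C_{j+1}$ up to that time is at most $D$, so $\Pr[E]\ge\frac12$.

The event $E$ restricts each round separately. Conditioned on it, the $Z_t$ remain independent, and the probability that $Z_t=(a,j)$ does not decrease. By (2), the number of $t\in I_j$ with $Z_t=(a,j)$ has conditional mean at least $n_j/(4D)\ge\frac12$. On $E$, all these rounds are records. By (8), $\mathbb EN_{a,j}^\alpha\ge(n_j/D)^\alpha/68$. Summing over $a$ and $j$ finishes the proof. $\blacksquare$

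**Proof of Theorem 8.** Fix a scoring $Q$. For an array of bits $b=(b_{a,j})$, put

$$
u_{a,j}=\sum_{i=0}^{j-1}b_{a,i}2^{-i-1}+2^{-j-1},\qquad\theta_a=\sum_{i=0}^Tb_{a,i}2^{-i-1}+2^{-T-2}.
$$

Then $1\{u_{a,j}\le\theta_a\}=b_{a,j}$. Let $h_b\in\mathcal H_d$ have the thresholds $\theta$. Draw $(X^T,Z^T)$, and show the feature $(X_t,a,u_{a,j})$ when $Z_t=(a,j)$. For each fixed $b$, this is a process in $\mathsf P_\nu$. It therefore suffices to bound the average regret for a random $b$ independent of $(X^T,Z^T)$.

*Logarithmic loss and mistakes.* Take $b$ uniform and $y_t=b_{Z_t}$, so that $h_b$ has zero loss. Condition on $(X^T,Z^T)$. At a strict record with value $(a,j)$, all earlier scores in lane $a$ are below $j$. Neither the features so far nor the earlier labels involve $b_{a,j}$. The predictor thus incurs expected loss at least $\log2$, and a binary prediction is wrong with probability $\frac12$.

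*Absolute loss.* Give the records independent fair labels. Let $b_{a,j}$ be the majority label among the records with value $(a,j)$. Break ties, including the case of no records, by fresh fair coins. Give every other round the label $b_{Z_t}$. Conditioned on $(X^T,Z^T)$, the array $b$ is uniform, so it is independent of $(X^T,Z^T)$ as required. The supremum over $y^T$ in $R_T$ is at least the regret on these random labels.

Condition on $(X^T,Z^T)$, and let $t$ be a record. The observations available at time $t$ involve a bit $b_{a,j}$ only if lane $a$ has had a score above $j$ by time $t$. In that case all records with value $(a,j)$ precede $t$. Hence $y_t$ is independent of these observations, and the predictor's expected loss in round $t$ is $\frac12$.

The comparator $h_b$ has zero loss outside the records. On the records with value $(a,j)$, its expected loss is at most $N_{a,j}/2-\sqrt{N_{a,j}/8}$. This is Khinchine's inequality: a sum of $N$ fair signs has expected absolute value at least $\sqrt{N/2}$. The expected regret is therefore at least $\mathbb E\sum_{a,j}\sqrt{N_{a,j}/8}$.

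Take the supremum over $Q$, and note that both $\log2$ and $1/\sqrt8$ exceed $\frac13$. $\blacksquare$

**Proof of Theorem 9.** Consider the complete binary tree of depth $M$. A *world* $\omega$ assigns a string $\omega_v\in\{0,1\}^n$ to each vertex $v$ other than the root. The instances are the tuples

$$
\xi_\omega(v,i)=\big(v,\ i,\ (\omega_{v,1},\dots,\omega_{v,i-1}),\ (\omega_u)_{u\text{ strictly below }v}\big),\qquad i\in[n].
$$

For a world $\omega$ and a leaf $e$, let $h_{\omega,e}$ be the indicator of

$$
\{\xi_\omega(v,i):v\text{ lies on the path to }e,\ \omega_{v,i}=1\}.
$$

Let $\mathcal H$ be the class of all these functions.

*The VC-dimension is at most two.* Suppose that three distinct points are all positive for some $h_{\omega,e}$. If two of them have the same vertex, with positions $i<i'$, then every hypothesis positive on the second is positive on the first.

Otherwise their vertices are distinct and lie on one path. Let $h_{\omega',e'}$ be positive on the top and bottom points. The top point forces $\omega'$ to agree with $\omega$ at the middle vertex and below it. The bottom point forces the path to $e'$ through the middle vertex. Hence the middle point is positive too. In both cases the three points are not shattered.

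*The processes.* There is one process for each $\omega$. Let $v_0$ be the root. In round $b\le M$, choose a uniform child $v'$ of $v_{b-1}$ and a uniform $i\in[n]$. Output $\xi_\omega(v',i)$, and let $v_b$ be the *other* child. After these $M$ rounds, for $b=M,M-1,\dots,1$, output $\xi_\omega(v_b,1),\dots,\xi_\omega(v_b,n)$ in this order.

This process is supported on fewer than $2^{M+1}n$ points, so it is $\sigma$-smooth with respect to the uniform distribution on them. The point $\xi_\omega(v_b,i)$ has mass $1/(2n)$ under $\nu_b$. Thus $\sum_{t>M}\nu_t\le2n\sum_{t\le M}\nu_t$ on every sample path. Proposition 3(ii) gives $\mathsf{Rec}_2^0\le M+4n\le5n$.

*The regret.* Take $\omega$ uniform and label the points by $h_{\omega,v_M}$. Condition on the vertices and positions chosen in the first $M$ rounds, which are independent of $\omega$. Those rounds have label zero and reveal only strings off the path to $v_M$.

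When $\xi_\omega(v_b,i)$ is shown, the later rounds have revealed only strings strictly below $v_b$ and the first $i-1$ bits of $\omega_{v_b}$. Its label $\omega_{v_b,i}$ is therefore a fresh fair bit. The predictor's expected loss is at least $nM\log2$, and the comparator's loss is zero. Finally, $\log_2(1/\sigma)\le3M$. $\blacksquare$

## Appendix D. Proof of the rates in Table 1

Extensions preserve total variation distances, Hellinger distances and linear relations among the marginals. Hence Corollary 10 applies to all four constraints.

### D.1 Upper bounds

We use the first inequality of (3) with $D=\tilde O(d)$. The term $D(1+(T/D)^\alpha)$ is within the claimed rate in each row. It remains to bound an arbitrary $D$-ladder $(I_j,C_j)_{j\le m}$.

**Total variation.** The measure $\lambda=\nu_1+\sum_t(\nu_{t+1}-\nu_t)^+$ dominates every $\nu_t$ and has mass at most $1+V$. By (2), $n_j\le2|I_j|\,\lambda(C_j\setminus C_{j+1})$. Cauchy–Schwarz gives $\sum_j\sqrt{n_j}\le\sqrt{2T(1+V)}$. Hence

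$$
D\cdot\mathsf{Lad}_D^0\le D\cdot\mathsf{Lad}_D^{1/2}\le\sqrt{2DT(1+V)} .
$$

**Hellinger drift.** Since $\mathrm{TV}\le H$, the total variation budget is at most $\sqrt{TV}$. The previous bound then gives the rate for absolute loss.

For logarithmic loss, let the window $W_j$ consist of $I_j$ and the $|I_j|$ integers preceding it. If $t\in W_j\setminus I_j$ and $j<m$, then $\min I_{j+1}-t\ge2(\min I_j-t)$. So each $t\in\{0,\dots,T\}$ lies in at most $L+2$ windows. Discard the windows that contain $0$.

Each remaining window has a time $t\in I_j$ with $\nu_t(C_j)\ge2D/|I_j|$, and a time $u\in W_j\setminus I_j$ with $\nu_u(C_j)\le D/|I_j|$. Let $V_j$ be the sum of the squared Hellinger increments inside $W_j$. The triangle inequality and Cauchy–Schwarz give

$$
(\sqrt2-1)^2D/|I_j|\le H^2(\nu_u,\nu_t)\le2|I_j|V_j .
$$

Thus $\sum_j|I_j|^{-2}\le12(L+2)V/D$ over the remaining windows. By Hölder's inequality, their number is at most

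$$
\Big(\sum_j|I_j|\Big)^{2/3}\Big(\sum_j|I_j|^{-2}\Big)^{1/3}\le\big(12(L+2)VT^2/D\big)^{1/3}.
$$

It follows that $Dm=\tilde O((d^2VT^2)^{1/3})$.

**Rank.** We use the standard elliptical potential argument. The vectors $g_i=(\nu_{I_i}(C_j))_{j\le m}\in\mathbb R^m$ span a space of dimension at most $K$. Put $\Sigma_j=D^2\,\mathrm{Id}+\sum_{i<j}g_ig_i^\top$.

The ladder conditions give $(\Sigma_j)_{jj}\le2D^2$ and $(g_j)_j\ge2D$. By Cauchy–Schwarz, $g_j^\top\Sigma_j^{-1}g_j\ge2$, so $\det\Sigma_{j+1}\ge3\det\Sigma_j$. Since $\sum_i\|g_i\|_2^2\le T^3$ and $D\ge1$, we obtain $3^m\le(1+T^3)^K$. Hence $m=O(K\log T)$, and $D\sum_j\sqrt{n_j/D}\le\sqrt{DmT}$.

**Period.** The intervals contained in $[K]$ contribute at most $K/D$ to the value of the ladder. At most one other interval starts in $[K]$.

For each remaining interval, let $q_j=\lfloor(\min I_j-1)/K\rfloor\ge1$ be the number of completed periods. One period gives $C_j$ mass at most $D/q_j$. Since $n_j\ge2D$, we need $\lceil|I_j|/K\rceil\ge2q_j$. This implies $|I_j|\ge q_jK$, and so $q_{j+1}\ge2q_j$. There are thus at most $L+1$ such intervals, and

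$$
D\cdot\mathsf{Lad}_D^\alpha\le K+(L+2)D(T/D)^\alpha .
$$

### D.2 Lower bounds

For the first three rows we build a $d$-ladder and apply Lemma 5. Take $m$ consecutive blocks $I_j$ of equal length. During $I_j$, the marginals are supported on $\{0,j\}$. Any leftover rounds repeat the last marginal. The sets $C_j=\{j,\dots,m\}$ have no mass before $I_j$, so they form a $d$-ladder whenever all $n_j\ge2d$. We take $c_0$ sufficiently small.

**Total variation.** Let $m=\lfloor\frac12\sqrt{VT/d}\rfloor$, which is at least $V$. Use blocks of length $\lfloor T/m\rfloor$ with $\nu_t(\{j\})=V/m$. The total drift is at most $V$, and $n_j\ge TV/(2m^2)\ge2d$. This gives $\mathsf{Rec}^\alpha_d=\Omega(dm)=\Omega(\sqrt{dVT})$.

**Hellinger drift.** Let $\delta=\sqrt{V/T}$, and let $p\le1/\delta$ be a positive integer. Use $m=\lfloor T/(2p)\rfloor$ blocks of length $2p$. In block $j$, let $\nu_t(\{j\})=\sin^2\theta_t$, where $\theta_t$ runs through $\delta,2\delta,\dots,p\delta,(p-1)\delta,\dots,0$. Every step has $H^2\le\delta^2$, and $n_j=\Omega(p^3\delta^2)$.

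For logarithmic loss, take $p=\lceil C(d/\delta^2)^{1/3}\rceil$ with $C$ a large constant. The range of $V$ ensures that $p\le1/\delta$. We obtain $\mathsf{Rec}^0_d=\Omega(dT/p)=\Omega((d^2VT^2)^{1/3})$.

For absolute loss, take $p=\lfloor1/\delta\rfloor$. Then $n_j=\Omega(p)$, which is at least $2d$ in the stated range. We obtain $\mathsf{Rec}_d^{1/2}=\Omega(T\sqrt{d/p})=\Omega((d^2VT^3)^{1/4})$.

**Rank.** Use $K$ blocks of length $\lfloor T/K\rfloor$, with $\nu_t=\delta_j$ in block $j$. This gives $\mathsf{Rec}^0_d=\Omega(dK)$ and $\mathsf{Rec}_d^{1/2}=\Omega(\sqrt{dKT})$.

**Period.** Repeat $\delta_1,\dots,\delta_K$, and give the point $j$ the score $j$ in a single lane. This yields $K$ strict records. Lemma 5 supplies the other term, $\Omega(d(T/d)^\alpha)$. $\blacksquare$
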